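# Damping Escapes Uncomputably Deep Local Minima of a Decentralized Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much damping can help a local search over linear decentralized controllers when the search is already free to add controller states. We construct one stable linear time-invariant plant, with rational coefficients and five control stations, on which the benefit exceeds every computable bound. Without damping, it is undecidable whether a given stabilizing controller can be deformed into the zero controller through stabilizing controllers of any order. The LQG cost has infinitely many spurious local minima, possibly of infinite order, whose barriers are not bounded by any computable function of their cost. Finite-order controllers are trapped behind the same barriers. With any damping larger than 1, all stabilizing controllers of this plant can be deformed into one another. Moreover, for each $\epsilon>0$, one fixed damping lets every stabilizing controller of damped cost $J$ reach the zero controller without exceeding the cost $(1+\epsilon)J+\epsilon$.

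## 1 Introduction

Optimal decentralized control seeks the best feedback law when each station sees only its own measurements. The problem is convex under quadratic invariance [15], but natural static versions are NP-hard [1, 5], and local search is a common practical tool. For a single station, local search is well understood. The full-order stabilizing controllers form at most two components, related by a change of coordinates [20], and a recent preprint shows that the full-order LQG cost has no spurious local minima [19]. With several stations, the stabilizing static gains can form exponentially many components [10]. Further topological obstructions are studied in [11].

Feng and Lavaei [9] proposed damping as a way out of local minima. They observed that discounting the cost merges local solutions, analyzed the limit of large damping, and suggested raising the damping and then lowering it again. An undamped search has two remedies of its own: it can accept a temporary increase in cost, and it can add controller states. The second is encouraged by a result of Bi and Lavaei [3]: under suitable conditions and a suitable parameterization, the closure of the feasible set of dynamic controllers is connected. Can moderate use of these remedies replace damping?

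We show that no computably bounded use of them can. For one fixed stable plant, we prove that (1) it is undecidable whether a controller can be deformed to zero without damping, (2) even when it can, neither the required order nor the required cost has a computable bound, and (3) a fixed damping connects all stabilizing controllers and makes all barriers shallow.

Questions about controllers of a fixed order are semialgebraic, hence decidable [2], so the first two statements are of a different kind from NP-hardness. They also differ from the "rational undecidability" of simultaneous stabilization [4], which excludes a class of formulas rather than all algorithms. We know of no earlier result of this kind for the stabilizing controllers of a single linear time-invariant plant.

The proof reads the real unstable poles of a controller as a word in a group. The real zeros of the plant are placed so that they rewrite this word and impose prescribed relations on it. Several tools are borrowed. The role of the real axis goes back to parity interlacing [18] and the Cauchy index [6], and the comparison of rational maps with continuous ones to Segal [17]. Letting one station stabilize what the others have made controllable and observable is the method of Corfmat and Morse [7]. The group theory uses Mihailova's construction [12] and the wreath product device of B. H. and H. Neumann [14]. The idea that an unsolvable word problem forces deep local minima comes from Nabutovsky's work on closed geodesics [13]. The main new step is to build such a group into the feedback loop of one plant.

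Section 2 sets up the problem. Sections 3, 4 and 5 treat undecidability, local minima and damping, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

Consider a plant and a decentralized controller
$$
\dot x=Ax+\sum_iB_iu_i+D_0^{1/2}w_x,\qquad 
\dot\xi_i=F_i\xi_i+E_i(C_ix+w_{y,i}),\qquad u_i=H_i\xi_i .
$$
The matrix $A$ is stable throughout. Write $G(s)=C(sI-A)^{-1}B$ and $K(s)=\operatorname{diag}K_i(s)$, where $K_i(s)=H_i(sI-F_i)^{-1}E_i$. The *order* of the controller is the total dimension of the $\xi_i$. A controller is *rational* if its matrices have rational entries.

For a damping $\alpha\ge0$, the controller is *$\alpha$-stabilizing* if the closed-loop matrix minus $\alpha I$ is stable. We omit $\alpha$ when it is zero. With $|\cdot|$ the Frobenius norm, let $\|W\|_\alpha^2$ be the integral of $e^{-2\alpha t}$ times the squared norm of the impulse response of $W$. Fix any matrices $Q\succeq0$ and $D_0\succeq0$ with rational entries. The damped cost is
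$$J(K,\alpha)=\|W_K\|_\alpha^2,$$
where $W_K$ is the closed-loop map from $(w_x,w_y)$ to $(Q^{1/2}x,u)$. This is the cost of [9] with sensor noise added, and $J(K)=J(K,0)$ is the LQG cost. As in [9], increasing $\alpha$ preserves stability and does not increase the cost. The zero controller is stabilizing, and it is globally optimal when $Q=0$.

Let $T_K=K(I-GK)^{-1}$ be the closed-loop map from $w_y$ to $u$.

**Lemma 1.** *For every $\alpha$-stabilizing $K$,*
$$\|T_K\|_\alpha\le J(K,\alpha)^{1/2}\le(1+o(1))\|T_K\|_\alpha+o(1),$$
*where the $o(1)$ terms do not depend on $K$ and vanish as $\alpha\to\infty$.*

*Proof.* The map $T_K$ is a block of $W_K=W_{11}+W_{12}T_KW_{21}$. Here $W_{11}$ is fixed, stable and strictly proper, and
$$W_{12}=\begin{bmatrix}Q^{1/2}(sI-A)^{-1}B\\ I\end{bmatrix},\qquad W_{21}=\begin{bmatrix}C(sI-A)^{-1}D_0^{1/2}&I\end{bmatrix}.$$
As $\alpha\to\infty$, we have $\|W_{11}\|_\alpha\to0$, and the operator norms of $W_{12}$ and $W_{21}$ tend to 1 uniformly on $\operatorname{Re}s=\alpha$. ∎

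Minima need not be attained at finite order, so we also use the set
$$\mathcal D=\{T\in\mathcal H_2:\ T(I+GT)^{-1}\text{ is block diagonal}\},$$
where $\mathcal H_2$ consists of the transforms of real square-integrable causal impulse responses. It contains $T_K$ for every stabilizing $K$. The formula for $W_K$ extends $J$ to a continuous convex function on $\mathcal H_2$ with $J(T)\ge\|T\|_0^2$. Local minima on $\mathcal D$ refer to the $\mathcal H_2$ norm.

An *idle state* is a decoupled controller state with $\dot\xi=-\xi$.

**Definition 1.** Two controllers can be *joined at damping $\alpha$* if, after idle states are added, their matrices $(F_i,E_i,H_i)$ are the endpoints of a continuous path of $\alpha$-stabilizing decentralized controllers.

The number of added states is not limited. When no damping is mentioned, $\alpha=0$.

## 3 Undecidability

**Theorem 1.** *There is a stable plant with rational matrices and five stations for which no algorithm decides whether a given rational stabilizing controller can be joined to the zero controller. Each station has one actuator. Four stations have one sensor, and the fifth has two.*

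### 3.1 The plant

Put $\eta=1/(s+1)$ and $\beta=1-2\eta=(s-1)/(s+1)$. The stations are numbered $0,\dots,4$. We take $G=\eta G_0$, where $y=G_0u$ is given by
$$
\begin{aligned}
y_1&=u_0,& y_2&=c_2u_0+m_1u_1+m_2u_3,& y_{01}&=\beta u_1,\\
y_3&=u_0,& y_4&=c_4u_0+m_3u_3,& y_{02}&=\beta(u_2+c_3u_3+u_4).
\end{aligned}\tag{1}
$$
The coefficients $m_i,c_i\in\mathbb Q[\eta]$ are specified by a *program*. It occupies finitely many frequencies $s=2,3,\dots$, called *gates*, and is a sequence of two kinds of instructions.

- A *shift* is one gate. There $m_1$ has a simple zero, $m_2$ and $m_3$ have double zeros, and $c_2,c_3$ have prescribed nonzero signs.
- A *test* is a pair of consecutive gates. At each of them $m_2$ has a simple zero.

The $m_i$ have no other zeros in the complex $\eta$-plane and are positive at $s=1$. We take $c_4=\eta^2$, and choose $c_2,c_3$ divisible by $\eta^2$ by interpolation. The plant has a realization with rational entries in which $-1$ is the only eigenvalue of $A$.

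The *data* of a controller are
$$d_i=\det\big(I-\eta(I+F_i)\big)\in1+\eta\mathbb R[\eta],\qquad n_i=\eta\,d_iK_i .$$
The entries of $n_i$ lie in $\eta^2\mathbb R[\eta]$, and $n_0=(n_{01},n_{02})$ is a row. Idle states do not change the data, and every choice of data is realized by observer canonical forms.

Set $k_i=n_i/d_i$ and
$$P=c_2k_2+c_3k_3+c_4k_4+m_1k_1k_2+m_2k_2k_3+m_3k_3k_4 ,$$
$$\Phi=(\Phi_0,\Phi_1,\Phi_2)=d_1d_2d_3d_4\,(1,\ \beta k_1,\ \beta P).$$
The entries of $\Phi$ are polynomials in $\eta$ and the data of stations 1 to 4. The loop equations $d_iu_i=n_iy_i$, with $y=G_0u$, have determinant
$$\Delta=d_0\Phi_0-n_{01}\Phi_1-n_{02}\Phi_2. \tag{2}$$
The closed-loop characteristic polynomial is $\Delta$ times a power of $s+1$. Hence a controller is $\alpha$-stabilizing exactly when $\Delta$ has no zero in the closed disc
$$\mathbb D_\alpha=\{\eta(s):\operatorname{Re}s\ge\alpha\}\cup\{0\}.$$

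### 3.2 Sections over the real axis

Stability forces $\Phi\neq0$. We spell out this condition at real frequencies. Let $\mathbb S=\mathbb R\cup\{\infty\}$ be the projective line, and let $P_i=\partial P/\partial k_i$, which does not involve $k_i$. For real $s\ge0$ with $s\ne1$, the condition says that $k=(k_1,\dots,k_4)\in\mathbb S^4$ is well defined and lies in one of the following sets:

- the *chamber* $\mathbb R^4$;
- a *wall*, where exactly one coordinate $k_i$ is infinite, and either $i=1$ or $P_i\ne0$;
- a *corner*, where exactly two coordinates $k_i,k_{i+1}$ are infinite, and $m_i\ne0$.

Call their union $Y_s$. At $s=1$ the condition gives $Y_1=\mathbb R^4$, and we set $Y_\infty=\mathbb R^4$. The set $\mathcal Y=\{(s,k):k\in Y_s\}$ is open in $[0,\infty]\times\mathbb S^4$.

A *section* over $[\alpha,\infty]$ is a continuous map $s\mapsto k(s)\in Y_s$ with $k(\infty)=0$. Its value at $\alpha$ is free to move in a homotopy. Every $\alpha$-stabilizing controller defines a section.

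**Proposition 1.** *For any program and any $\alpha\ge0$, every section over $[\alpha,\infty]$ is homotopic to the section of an $\alpha$-stabilizing controller. Two such controllers can be joined at damping $\alpha$ if and only if their sections are homotopic.*

The proof is in Appendix A.

### 3.3 The group of a program

For $i\ge2$ and a sign $\sigma$, the part of wall $i$ on which $P_i$ has sign $\sigma$ is convex. If it is nonempty, it defines a *letter* $x_i^\sigma$. This is the loop in $Y_s$ that leaves $0$, crosses that part from $k_i=+\infty$ to $k_i=-\infty$, and returns to $0$ through the chamber. Wall 1 gives a single letter $x_1=x_1^+=x_1^-$.

Away from shifts, all seven letters exist. At a shift we have $P_i=c_i$ for $i\ge2$, so only $x_1$ and the three letters $x_i^{\operatorname{sign}c_i}$ exist.

Near a corner, $P_i$ has the sign of $m_ik_{i+1}$, and $P_{i+1}$ has the sign of $m_ik_i$. The two ways around the corner, from $(+\infty,+\infty)$ to $(-\infty,-\infty)$, therefore give the relation
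$$x_i^{\sigma}x_{i+1}^{-\sigma}=x_{i+1}^{\sigma}x_i^{-\sigma},\qquad\sigma=\operatorname{sign}m_i. \tag{3}$$
Relations of a similar shape occur in presentations of Bestvina–Brady groups [8]. Between gates, (3) expresses all letters in terms of any choice of one letter per station, and these four letters freely generate the group presented by (3).

We now label the letters at frequencies $s>1$ by elements of the free group $\mathbb F=\langle e,g,p,h\rangle$. Define
$$g_\ell=e^{-\ell}ge^{\ell},\qquad \delta_j=g_{2j}g_{2j+2}^{-1},\qquad
(a_\ell,q_\ell)=\begin{cases}(g_\ell,g_{\ell+1}),&\ell\text{ even},\\(g_{\ell+1},g_\ell),&\ell\text{ odd}.\end{cases}$$
The gates cut $(1,\infty)$ into intervals. Those that are not inside a test are called *main*. Each main interval carries a *state* $(\ell,U)$, where $\ell\in\mathbb Z$ and $U$ is a word in the $\delta_j$. Its labels are
$$
\begin{gathered}
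x_1=e,\qquad x_2^+=a_\ell,\qquad x_2^-=q_\ell,\\
x_3^+=Up,\qquad x_3^-=a_\ell^{-1}Upq_\ell,\qquad x_4^+=h,\qquad x_4^-=(x_3^+)^{-1}hx_3^- .
\end{gathered}\tag{4}
$$
They satisfy (3) when $\operatorname{sign}m_1=(-1)^\ell$ and $m_2,m_3>0$. The first state is $(0,1)$.

We use only shifts that change the state in one of the following ways:
$$(\ell,U)\to(\ell\pm1,U),\qquad(2j,U)\to(2j+1,\delta_j^{-1}U),\qquad(2j+1,U)\to(2j,\delta_jU). \tag{5}$$
In each case one of $x_2^\pm$ keeps its label, and we give $c_2$ the sign of that letter. In the first case $x_3^+$ keeps its label, and we take $c_3>0$. In the other two cases $x_3^-$ keeps its label, and we take $c_3<0$. Thus every letter that exists at a shift has the same label on both sides. By (5), any state can be reached from any other.

Through a test we keep the state and all seven labels. Inside the test $m_2<0$, so (3) requires $x_2^-x_3^+=x_3^-x_2^+$. By (4), this reads
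$$a_\ell q_\ell\,Up=Up\,q_\ell a_\ell . \tag{6}$$
Let $\Pi$ be the quotient of $\mathbb F$ by the relations (6), one for each test. Any finite set of such relations comes from some program.

Consider a section that avoids the corners and crosses the walls transversally. Its *word* is the product of the labels met as $s$ increases from $1$ to $\infty$, with exponent $\pm1$ according to the direction of crossing. For a controller, the crossings are the real poles of $K_1,\dots,K_4$ to the right of 1.

**Proposition 2.** *For $0\le\alpha\le1$, the word gives a bijection from the homotopy classes of sections over $[\alpha,\infty]$ onto $\Pi$. For $\alpha>1$, all sections are homotopic.*

**Proposition 3.** *There is a program whose group $\Pi$ has an unsolvable word problem.*

These are proved in Appendices B and C. We fix the program of Proposition 3, and its plant, from now on. The element of $\Pi$ attached to a section, or to a stabilizing controller, is its *class*.

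*Proof of Theorem 1.* By Propositions 1 and 2, a stabilizing controller can be joined to zero exactly when its class is 1. It remains to compute, from a word in $e,g,p,h$, a rational controller of that class.

The controllers of a given class form a nonempty open set at some order. One of them is therefore rational and has no repeated eigenvalue in $\operatorname{diag}(F_1,\dots,F_4)$. The section of any such stabilizing controller avoids the corners and is transverse to the walls, and its word is computable by arithmetic with real algebraic numbers.

Enumerate these controllers together with all consequences of the relations of $\Pi$, until a controller is found whose word equals the given one in $\Pi$. The search halts. An algorithm for joining would thus solve the word problem of $\Pi$. ∎

We use the following standard facts [2]. A semialgebraic set defined over $\mathbb Q$ has finitely many connected components. They are path connected and semialgebraic over $\mathbb Q$, descriptions of them can be computed, and first-order statements about them can be decided.

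**Corollary 1.** *For this plant and every computable $f:\mathbb N\to\mathbb N$, some rational stabilizing controller, of order $\nu$ say, can be joined to zero, but not by a path of order at most $f(\nu)$.*

*Proof.* Otherwise, joining could be decided by computing the components of finitely many semialgebraic sets. ∎

## 4 Depth of Local Minima

Corollary 1 leaves open that a path of enormous order might have modest cost. The next theorem excludes this, even for paths through controllers of infinite order.

**Theorem 2.** *Consider the plant of Theorem 1. For every nondecreasing computable $f:\mathbb N\to\mathbb N$ and every $L_0\in\mathbb N$, there are a rational stabilizing controller $K$ and a local minimizer $T^\dagger$ of $J$ on $\mathcal D$ such that:*

1. *$K$ can be joined to the zero controller, and $L_0<J(T^\dagger)\le J(K)$;*
2. *every continuous path in $\mathcal D$ from $T_K$ or $T^\dagger$ to a point of cost at most $L_0$ passes through a point of cost greater than $f(\lceil J(K)\rceil)$.*

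In particular, there are infinitely many spurious local minima, and no computable function of their cost bounds their barriers.

*Proof.* By increasing $f$, we may assume that $f(j)>\max(j,L_0)$ for all $j$.

*Step 1: bounded cost gives Lipschitz sections.* Parametrize $s\in[1,\infty]$ by $\zeta=s^{-1/2}\in[0,1]$. For $T\in\mathcal H_2$, the Cauchy–Schwarz inequality gives $|T'(s)|\le\|T\|_0/(2s^{3/2})$. So $T$ is $\sqrt{J(T)}$-Lipschitz in $\zeta$ and vanishes at $\zeta=0$.

Let $\mathcal M$ be the set of pairs $(\zeta,Z)\in[0,1]\times\mathbb R^{5\times6}$ for which the column space of
$$X=\begin{bmatrix}\eta Z\\ I+\eta G_0Z\end{bmatrix} \tag{7}$$
is a product of five hyperplanes, one in the $(u_i,y_i)$-space of each station. Since $[-G_0\ \ I]X=I$, the matrix $X$ has full column rank, and its column space meets $\{y=G_0u\}$ only at $0$.

The products of hyperplanes form a compact set, so $\mathcal M$ is closed. It is semialgebraic over $\mathbb Q$. By (2), the slopes of the hyperplanes of stations 1 to 4 define a continuous map $\mathcal M\to\mathcal Y$.

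A function $T\in\mathcal H_2$ lies in $\mathcal D$ exactly when $(\zeta,T(s))\in\mathcal M$ for all $\zeta$. Indeed, $I+GT$ is invertible except at isolated points, and where it is invertible the condition says that $T(I+GT)^{-1}$ is block diagonal. Analyticity and the closedness of $\mathcal M$ give the equivalence. Hence $\mathcal D$ is weakly closed, and each $T\in\mathcal D$ has a section over $[1,\infty]$ and a class. The class of $T_K$ is that of $K$.

*Step 2: sampling.* For positive integers $L,N$, define the compact semialgebraic set
$$\mathcal P(L,N)=\big\{(Z_0,\dots,Z_N):\ Z_0=0,\ (j/N,Z_j)\in\mathcal M,\ N^2|Z_{j+1}-Z_j|^2\le L\text{ for all }j\big\}.$$
It contains the vector of samples of every $T\in\mathcal D$ with $J(T)\le L$. If $N$ divides $N'$, subsampling maps $\mathcal P(L,N')$ continuously into $\mathcal P(L,N)$.

The set $\mathcal M\cap\{|Z|^2\le L\}$ is compact and $\mathcal Y$ is open. By uniform continuity, there is $N(L)$ with the following property for $N\ge N(L)$. The points of this compact set that lie within $1/N$ in $\zeta$ and $\sqrt L/N$ in $Z$ of a given one are all mapped into one small convex box in $\mathcal Y$.

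For such $N$, joining consecutive images by segments assigns a section, and hence a class, to each point of $\mathcal P(L,N)$. This class is constant on components. Straight homotopies inside the boxes show that it is preserved by subsampling to any size at least $N(L)$, and that the sample of $T$ has the class of $T$.

*Step 3: a sequence of decidable checks.* We may assume $L_0\ge1$. Put $N_0=N(L_0)$, and let $\mathcal T$ be the union of the components of $\mathcal P(L_0,N_0)$ of class 1. It is one fixed semialgebraic set, so an algorithm may contain its description.

Let $K$ be rational and stabilizing. Then $L=f(\lceil J(K)\rceil)$ is computable, because $J(K)$ is obtained from a Lyapunov equation. For a multiple $N$ of $N_0$, say that $K$ *passes check $N$* if the component of its sample in $\mathcal P(L,N)$ contains a point of $\mathcal P(L_0,N)$ whose subsample lies in $\mathcal T$. Each check is decidable. By subsampling, failure at $N$ implies failure at all multiples of $N$.

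A controller whose class is not 1 fails every check with $N\ge N(L)$. Suppose that every controller of class 1 passed all checks. We could then run the checks in parallel with a search, over all orders, for a path from $K$ to zero. Exactly one of the two processes would halt, contradicting Theorem 1. Hence some $K$ of class 1 fails a check $N$, and we may take $N\ge N(L)$.

*Step 4: the local minimum.* For this $K$, let $V$ be the set of $T\in\mathcal D$ with $J(T)\le L$ whose sample lies in the same component of $\mathcal P(L,N)$ as that of $T_K$. Every $T\in V$ has class 1. If one of them had cost at most $L_0$, then $K$ would pass the check. So $J>L_0$ on $V$.

Sampling is weakly continuous and there are finitely many components. Thus $V$ is both open and closed in $\mathcal D\cap\{J\le L\}$, and a path can leave $V$ only by exceeding the cost $L$.

The set $V$ is bounded and weakly closed, so $J$ attains its minimum over $V$ at some $T^\dagger$. Any point of $\mathcal D$ close enough to $T^\dagger$ and of smaller cost would also lie in $V$. Hence $T^\dagger$ is a local minimizer on $\mathcal D$. ∎

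## 5 The Effect of Damping

Any one controller can be removed by a large enough damping chosen for that controller. In the next theorem, the damping does not depend on the controller, its order or its cost.

**Theorem 3.** *Consider the plant of Theorem 1.*

1. *For $0\le\alpha\le1$, there are infinitely many $\alpha$-stabilizing controllers no two of which can be joined at damping $\alpha$. For $\alpha>1$, any two can be joined.*
2. *For every $\epsilon>0$ there is $\alpha_\epsilon$ such that, for $\alpha\ge\alpha_\epsilon$, every $\alpha$-stabilizing $K$ can be joined to zero at damping $\alpha$ along a path on which*
$$J(\cdot,\alpha)\le(1+\epsilon)J(K,\alpha)+\epsilon .$$

The first part follows from Propositions 1 and 2. The group $\Pi$ is infinite because $h$ occurs in no relation (6). The second part is proved in Appendix D.

**Corollary 2.** *For this plant, any two stabilizing controllers $K,K'$ are connected, after idle states are added, by a path of pairs (controller, damping) that starts and ends at damping zero. Along the path, the controller is stabilizing for the current damping, the damping is at most $\alpha_\epsilon$, and the damped cost is at most $(1+\epsilon)\max\{J(K),J(K')\}+\epsilon$.*

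*Proof.* Raise the damping to $\alpha_\epsilon$ with $K$ fixed. Move from $K$ to zero and from zero to $K'$ by Theorem 3. Then lower the damping with $K'$ fixed. ∎

This is the raise-and-lower schedule suggested in [9]. For the controllers of Theorem 2, it replaces an uncomputable barrier by an arbitrarily small relative one.

## 6 Conclusion

On one stable plant with five stations, no computably bounded increase of order or cost lets an undamped search leave all traps, while a fixed damping makes all of them shallow. The plant is engineered and has exact structural zeros, and we make no claim about generic plants. Theorem 3 bounds barriers and does not prove that a particular descent method converges. It would be interesting to know how many stations undecidability requires, and whether the second part of Theorem 3 holds for every stable plant.

## References

[1] G. Barkai and I. Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.

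[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] Y. Bi and J. Lavaei. On the connectivity properties of feasible regions of optimal decentralized control problems. *IEEE Trans. Control Netw. Syst.*, 2022.

[4] V. Blondel and M. Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. *Math. Control Signals Systems* 6, 1993.

[5] V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.* 35, 1997.

[6] R. W. Brockett. Some geometric questions in the theory of linear systems. *IEEE Trans. Automat. Control* 21, 1976.

[7] J. P. Corfmat and A. S. Morse. Decentralized control of linear multivariable systems. *Automatica* 12, 1976.

[8] W. Dicks and I. J. Leary. Presentations for subgroups of Artin groups. *Proc. Amer. Math. Soc.* 127, 1999.

[9] H. Feng and J. Lavaei. Escaping locally optimal decentralized control polices via damping. arXiv:1905.09915, 2019.

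[10] H. Feng and J. Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. *American Control Conference*, 2019.

[11] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.

[12] K. A. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119, 1958.

[13] A. Nabutovsky. Fundamental group and contractible closed geodesics. *Comm. Pure Appl. Math.* 49, 1996.

[14] B. H. Neumann and H. Neumann. Embedding theorems for groups. *J. London Math. Soc.* 34, 1959.

[15] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control* 51, 2006.

[16] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[17] G. Segal. The topology of spaces of rational functions. *Acta Math.* 143, 1979.

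[18] D. C. Youla, J. J. Bongiorno and C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10, 1974.

[19] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

[20] Y. Zheng, Y. Tang and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. arXiv:2102.04393, 2021.

## A From sections to controllers

We first show that it suffices to work with data.

**Lemma 2.** *Suppose that the data of $K$ and $K'$ are connected by a continuous path of $\alpha$-stabilizing data of bounded degree. Then $K$ and $K'$ can be joined at damping $\alpha$, with maximal cost arbitrarily close to the maximal cost on the path of data.*

*Proof.* Observer canonical forms of a large fixed order realize the path. Bring $K$ to this order, with at least one idle state in each station. A small perturbation makes each pair $(H_i,F_i)$ observable. The perturbed station is then similar to the canonical form of its data, and these data are close to those of $K$.

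Reversing the sign of an idle state fixes $K$. By applying this reflection to the perturbation where necessary, we may assume that every similarity has positive determinant. Such similarities can be deformed to the identity without affecting stability or cost. A short segment of data completes the connection. The same argument applies to $K'$. ∎

*Proof of Proposition 1.* A path of controllers gives a homotopy of sections. For the other assertions, call data of stations 1 to 4 *admissible* if $\Phi$ has no zero in $\mathbb D_\alpha$.

*Step 1: station 0.* Fix admissible data. Since $\Phi_0(0)=1$, the greatest common divisor $\psi$ of $\Phi_0,\eta\Phi_1,\eta\Phi_2$ has no zero in $\mathbb D_\alpha$. By (2), as the data of station 0 vary, $\Delta$ ranges over $\Phi_0+\eta\psi\,\mathbb R[\eta]$.

Let $\chi$ be holomorphic and zero-free near $\mathbb D_\alpha$, real on the real axis, with $\chi(0)=1$. Approximate $(\chi-\Phi_0)/(\eta\psi)$ by its Taylor polynomials at the centre of the disc. This gives data for station 0 with
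$$|\Delta-\chi|<|\chi|\quad\text{on }\mathbb D_\alpha, \tag{8}$$
and such data are $\alpha$-stabilizing. So admissible data can always be completed to a controller.

Now consider a path of admissible data of bounded degree, indexed by $\theta\in[0,1]$. Suppose its endpoints are already completed, with determinants $\Delta^{(0)}$ and $\Delta^{(1)}$. Put
$$\chi_\theta=\exp\big((1-\theta)\log\Delta^{(0)}+\theta\log\Delta^{(1)}\big),$$
where both logarithms vanish at $0$. Condition (8) for $\chi_\theta$ is solvable for each $\theta$, open in $\theta$, and convex in the data of station 0. A finite partition of unity gives a continuous completion of bounded degree with the prescribed endpoints.

*Step 2: real frequencies.* Take a homotopy between the sections of two controllers. Its domain is a square, so each coordinate $k_i$ lifts to a continuous nonzero vector $(d_i,n_i)\in\mathbb R^2$ equal to $(1,0)$ at $\eta=0$. After a positive rescaling, the lift agrees with the given polynomial data at both ends of the homotopy. It satisfies $\Phi\ne0$ on the segment $\mathbb D_\alpha\cap\mathbb R$.

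By the Stone–Weierstrass theorem, $\eta^2\mathbb R[\eta]$ is dense in the continuous functions on this segment that vanish at $0$. We can therefore replace the lift by a polygonal path of polynomial data with the same endpoints.

Let $\mathcal V$ be the affine space of data whose degree is at most a large bound, which we take to be at least 3. We have shown that the endpoints lie in one component of the open set $\mathcal U\subset\mathcal V$ on which $\Phi$ has no real zero in $\mathbb D_\alpha$.

*Step 3: non-real frequencies.* Fix a non-real $\eta$. Evaluation at $\eta$ maps $\mathcal V$ onto $\mathbb C^8$, and $\beta m_1m_2m_3\ne0$ there. Regard $\Phi_0,\Phi_1,\Phi_2$ as polynomials on $\mathbb C^8$. We have $\Phi_0=d_1d_2d_3d_4$, while $d_1$ does not divide $\Phi_1$ and none of $d_2,d_3,d_4$ divides $\Phi_2$. So they have no common factor, and their common zero set has real codimension at least 4.

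As $\eta$ has two real parameters, the data for which $\Phi$ has a non-real zero in $\mathbb D_\alpha$ form a semialgebraic subset of $\mathcal V$ of codimension at least 2. Removing this subset leaves each component of $\mathcal U$ path connected. Thus the endpoints are connected by admissible data, and Step 1 and Lemma 2 join the controllers.

Finally, Steps 2 and 3, applied to a single section, approximate it by admissible data with a homotopic section. Step 1 completes these data to a controller. ∎

## B The homotopy classes of sections

*Proof of Proposition 2.* Since $\mathcal Y$ is open, sections and homotopies can be perturbed to be smooth and transverse to the hypersurfaces $\{k_i=\infty\}$ and to their intersections.

*Invariance.* Let $\alpha\le1$, and restrict such a homotopy to $s\ge1$. Its values on the sides $s=1$ and $s=\infty$ lie in the chamber. The preimages of the hypersurfaces are cooriented curves in a square, which cross at finitely many points.

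Between crossings, the label of a curve is constant. Indeed, for $i\ge2$ the sign of $P_i$ cannot change along it, and a letter that exists at a gate has the same label on both sides. Around each crossing the labels spell a relation (3), which holds in $\Pi$. The word around the boundary of the square is therefore trivial in $\Pi$. So the class of a section is well defined and invariant under homotopy.

*Pulses.* A *pulse* at $s$ is a piece of a section that runs through a word in the letters at $s$ within a very short interval, and equals $0$ on either side. A loop or a homotopy in $Y_s$ is compact, so it also lies in $Y_{s'}$ for all $s'$ near $s$. This has two consequences, both realized by homotopies of sections supported near $s$:

- the word of a pulse can be rewritten by the relations (3) valid at $s$;
- the pulse can be moved to nearby frequencies without changing its word.

By compactness, a pulse can be moved over any closed interval that is free of other pulses and on which its letters exist. It can pass a test unchanged. It can pass a shift once it has been rewritten in the four letters that exist there.

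Every section is homotopic to a finite succession of pulses. To see this, make it transverse, with $k(\alpha)$ in the chamber and no crossing at a gate. Then straighten it to $0$ between crossings, using the convexity of the chamber.

*The case $\alpha>1$.* Move the leftmost pulse to $\alpha$ and translate it out of the interval. Repeating this gives the zero section.

*The case $\alpha\le1$.* Remove the pulses to the left of 1 in the same way. Merge the others into one pulse in $(1,2)$. Any element of $\mathbb F$ can be the value of such a pulse, which proves surjectivity.

On every main interval, the labels $e,a_\ell,Up,h$ form a basis of $\mathbb F$. So two words there with the same value in $\mathbb F$ are related by (3). Moving a pulse between main intervals as described above preserves its value in $\mathbb F$. Hence the homotopy class of a single pulse depends only on this value.

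It remains to delete one conjugate of a relator (6), or of its inverse, from the value. Move the pulse to the main interval next to the corresponding test. There, write the conjugate in terms of the word $x_2^-x_3^+(x_3^-x_2^+)^{-1}$. Move the pulse inside the test, where this word is trivial by (3), delete it, and move back. Pulses with equal values in $\Pi$ are therefore homotopic. ∎

## C A program with an unsolvable word problem

*Proof of Proposition 3.*

*Step 1: involutions.* By the Novikov–Boone theorem [16, Chapter 12], some finitely presented group has an unsolvable word problem. For each of its generators $\gamma$, adjoin a generator $\iota$ with $\iota^2=(\iota\gamma)^2=1$. This is an amalgamated product with a dihedral group over $\langle\gamma\rangle$, so the original group embeds. We obtain a finitely presented group
$$\Gamma=\langle\gamma_1,\dots,\gamma_r\mid\mathcal R\rangle$$
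with an unsolvable word problem, in which every $\gamma_i^2=1$.

*Step 2: commutation relations.* Following Mihailova, take symbols $\lambda_1,\dots,\lambda_r,\rho_1,\dots,\rho_r,t$ and the relations
$$[\rho_i,\lambda_j]=1,\qquad[t,\lambda_i\rho_i]=1,\qquad[t,R(\lambda)]=1\quad(R\in\mathcal R). \tag{9}$$
On words in the $\lambda_j$, conjugation by $\lambda_i\rho_i$ agrees with conjugation by $\lambda_i$. So in any group satisfying (9), $t$ commutes with $w(\lambda)$ whenever $w=1$ in $\Gamma$.

The relations (9) hold for the following permutations of $\Gamma\times\{\pm1\}$. Let $\lambda_i$ and $\rho_i$ multiply the first coordinate by $\gamma_i$ on the left and on the right, respectively. Let $t$ reverse the second coordinate exactly when the first is the identity. Each of these permutations is its own inverse, and $t$ commutes with $w(\lambda)$ only if $w=1$ in $\Gamma$.

List these permutations as $b_1,\dots,b_M$, and let $\Sigma$ be the group they generate. Each relation (9) has the form $[b_i,S(b_1,\dots,b_M)]=1$ for a word $S$.

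*Step 3: the program.* Put $j_i=4^i$. For a word $S$, write $\widehat S=S(\delta_{j_1},\dots,\delta_{j_M})\in\mathbb F$. For each relation $[b_i,S]=1$ in (9), place tests at the four states
$$(\ell,U),\qquad\ell\in\{2j_i,\,2j_i+1\},\quad U\in\{1,\widehat S\}.$$

For $U=1$, relation (6) says that $pq_\ell a_\ell p^{-1}=a_\ell q_\ell$. Given this, (6) for $U=\widehat S$ says that $\widehat S$ commutes with $a_\ell q_\ell$. Since
$$a_{2j}q_{2j}\,(a_{2j+1}q_{2j+1})^{-1}=g_{2j}g_{2j+2}^{-1}=\delta_j,$$
we obtain $[\delta_{j_i},\widehat S]=1$ in $\Pi$. Thus the elements $\delta_{j_i}$ satisfy (9).

For a word $w$ in the generators of $\Gamma$, let $S_w=[t,w(\lambda)]$. By Step 2, $w=1$ in $\Gamma$ implies $\widehat{S_w}=1$ in $\Pi$.

*Step 4: the converse.* Define $\varphi:\mathbb Z\to\Sigma$ by $\varphi(2j_i)=b_i$ and $\varphi=1$ elsewhere. Map $\mathbb F$ to the wreath product $\Sigma^{\mathbb Z}\rtimes\mathbb Z$ by sending $p$ and $h$ to 1, $g$ to $\varphi$, and $e$ to the translation for which $g_\ell$ becomes $z\mapsto\varphi(z+\ell)$.

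Relation (6) becomes $a_\ell q_\ell U=Uq_\ell a_\ell$, and we check it at each position $z$. At odd $z$, both $a_\ell$ and $U$ are trivial. At even $z$, $q_\ell$ is trivial, so we need $[a_\ell,U]=1$. There are three cases.

- At $z=0$, each $\delta_{j_i}$ has the value $b_i$. In the tests for $[b_i,S]=1$, the element $a_\ell$ has the value $b_i$ or $1$. The relation follows from (9).
- At $z=-2$, each $\delta_{j_i}$ has the value $b_i^{-1}=b_i$, and the same argument applies.
- At any other even $z$, the element $g_{2j_i}$ or $g_{2j_i+2}$ can be nontrivial only if $z$ or $z+2$ equals $2(j_{i'}-j_i)$ for some $i'\ne i$. These numbers are distinct multiples of 8, so at most one pair $(i,i')$ occurs. All the values then lie in $\langle b_{i'}\rangle$ and commute.

The map therefore factors through $\Pi$. The image of $\widehat{S_w}$ has the value $[t,w(\lambda)]\in\Sigma$ at $z=0$. Hence $\widehat{S_w}=1$ in $\Pi$ implies $w=1$ in $\Gamma$. This reduces the word problem of $\Gamma$ to that of $\Pi$. ∎

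## D Barriers under damping

*Proof of the second part of Theorem 3.* To the right of all gates, each station can change its variables so that the plant becomes independent of frequency. In these variables the controller can be translated in frequency, which pushes its poles to the left.

*Step 1: the change of variables.* Let $\alpha$ exceed the last gate by at least 1. Put $\kappa=c_4/m_3$ and
$$
\begin{aligned}
\tilde u_1&=\frac{m_1u_1+c_2y_1}{m_2}-\kappa y_1,&
\tilde u_3&=u_3+\kappa y_3,&
\tilde u_4&=u_4+\frac{c_3y_4}{m_3},\\
\tilde y_{01}&=\frac{m_1y_{01}/\beta+c_2u_0}{m_2}-\kappa u_0,&
\tilde y_{02}&=\frac{y_{02}}\beta+c_3\kappa u_0,&
\tilde y_2&=\frac{y_2}{m_2},\quad\tilde y_4=\frac{y_4}{m_3}.
\end{aligned}
$$
Leave the other signals unchanged. This map $\Lambda(s)$ acts on each station separately, and it and its inverse are holomorphic on $\mathbb D_\alpha$. Its blocks between $u$ and $y$ are $O(|\eta|^2)$. It turns (1) into the constant system
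$$\tilde y_1=\tilde y_3=\tilde u_0,\qquad\tilde y_2=\tilde u_1+\tilde u_3,\qquad\tilde y_4=\tilde u_3,\qquad\tilde y_{01}=\tilde u_1,\qquad\tilde y_{02}=\tilde u_2+\tilde u_4 .$$

For $\tau\ge0$, the matrix $\Theta(s)=\Lambda(s)^{-1}\Lambda(s+\tau)$ therefore maps the graph of $G_0(s+\tau)$ onto the graph of $G_0(s)$. Since $|\eta(s+\tau)|\le|\eta(s)|$,
$$\Theta=I+O(|\eta(s)|),\qquad\Theta_{uy}=O(|\eta(s)|^2). \tag{10}$$
Here and below, the constants depend only on the plant. The same bounds hold for $\Theta^{-1}$.

*Step 2: translated controllers.* Let $K$ be $(\alpha+\tau)$-stabilizing. Define $K^\tau$ by the station equations
$$\big(d_i,\,-n_i\big)(s+\tau)\;\Theta_i(s)^{-1}\begin{bmatrix}u_i\\y_i\end{bmatrix}=0,$$
where $\Theta_i$ is the block of station $i$. By (10), the coefficient of $u_i$ equals 1 at $\eta=0$, and the coefficient of $y_i$ is $O(\eta^2)$.

We have $\eta(s+\tau)=\eta/(1+\tau\eta)$. The denominators in these equations are thus products of $1+\tau\eta$, the polynomials $\beta,m_i$, and the numerators of their translates. Multiply by a common denominator $\omega_\tau(\eta)$ that is continuous in $\tau$, has no zero in $\mathbb D_\alpha$, and satisfies $\omega_\tau(0)=1$. This gives data of bounded degree that depend continuously on $\tau$ and on the data of $K$.

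The controller $K^\tau$ is $\alpha$-stabilizing, because $\Theta$ carries the solutions of the loop equations of $K$ at $s+\tau$ onto those of $K^\tau$ at $s$.

*Step 3: the cost.* Let $X(s)$ be the matrix (7) with $Z=T_K(s)$. Its columns span the solutions of the station equations. By Step 1,
$$[-G_0(s)\ \ I]\,\Theta=\Xi\,[-G_0(s+\tau)\ \ I]$$
for some matrix $\Xi$. Comparing the $y$-columns gives $\Xi=I+O(|\eta|)$. The corresponding matrix for $K^\tau$ is therefore $\Theta X(s+\tau)\Xi^{-1}$. Its upper block and (10) give, for large $\alpha$,
$$|T_{K^\tau}(s)|\le\big(1+O(|\eta(s)|)\big)\,|T_K(s+\tau)|+O(|\eta(s)|).$$
Integrating along $\operatorname{Re}s=\alpha$, we obtain
$$\|T_{K^\tau}\|_\alpha\le\big(1+O(\alpha^{-1})\big)\|T_K\|_{\alpha+\tau}+O(\alpha^{-1/2}). \tag{11}$$

*Step 4: the path.* Let $K$ be $\alpha$-stabilizing. For $\theta\in[0,1]$, let $K_\theta$ have the data $(1-\theta+\theta d_i,\ \theta n_i)$. This is a compact family of strictly proper controllers. So there is $\tau_1$ such that every $K_\theta$ is $(\alpha+\tau_1)$-stabilizing and satisfies $\|T_{K_\theta}\|_{\alpha+\tau_1}\le\alpha^{-1/2}$.

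Follow $K^\tau$ as $\tau$ increases from $0$ to $\tau_1$. Then follow $(K_\theta)^{\tau_1}$ as $\theta$ decreases from $1$ to $0$. Finally, follow the translates of the zero controller as $\tau$ returns to $0$.

The endpoints of this path are the data of $K$ and of the zero controller, multiplied by $\omega_0(\eta)$. Remove this factor through $\omega_0(\theta\eta)$, $\theta\in[0,1]$. Doing so leaves the transfer functions unchanged, and it preserves stability because $\mathbb D_\alpha$ is convex and contains $0$.

By Lemma 1, $\|T_K\|_{\alpha+\tau}\le\|T_K\|_\alpha\le J(K,\alpha)^{1/2}$. Together with (11) and the upper bound in Lemma 1, this shows that along the whole path
$$J(\cdot,\alpha)^{1/2}\le(1+o(1))\,J(K,\alpha)^{1/2}+o(1)\qquad(\alpha\to\infty),$$
uniformly in $K$. For all large $\alpha$, the cost is thus at most $(1+\epsilon)J(K,\alpha)+\epsilon/2$. Lemma 2 turns the path of data into the required path of controllers. ∎
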